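# OPTIMAL RATES FOR MONOTONE EQUATIONS AND CUTTER MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in every infinite-dimensional Banach space $E$, the best exponent with which a deterministic method can reduce the residual of a Lipschitz monotone equation having a solution in the unit ball. Let $s_E\in[2,\infty]$ be the infimum of the numbers $s$ for which $E$ has an equivalent $s$-uniformly convex norm. The optimal worst-case residual after $n$ evaluations is $n^{-2/s_E+o(1)}$, also for inverse strongly monotone operators. For cutter mappings of type (P) and for subgradient projections, written in operator form, it is $n^{-1/s_E+o(1)}$. In particular, a polynomial rate is possible exactly in superreflexive spaces. The lower bound for monotone equations rests on the monotonicity of a triangular version of the duality mapping.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 46B20, 90C60.

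*Key words and phrases.* Banach space, cutter mapping of type (P), monotone operator, oracle complexity, subgradient projection, uniform convexity.

## 1. Introduction

This paper has two goals. The first is to find how fast a Lipschitz monotone equation can be solved in a given Banach space. The second is to answer the same question for the fixed point problem for cutter mappings of type (P) and subgradient projections.

Let $E$ be a smooth, strictly convex, and reflexive Banach space with normalized duality mapping $J$. Following Kimura and Saejung [12], a mapping $T\colon E\to E$ with a fixed point is called a cutter mapping of type (P) if $\langle Tx-z,J(x-Tx)\rangle\ge0$ for every $x\in E$ and every fixed point $z$. In terms of the operator $A=J(I-T)$, this reads
$$\langle x-z,Ax\rangle\ge\|Ax\|^2\qquad(x\in E,\ z\in A^{-1}0).\tag{1.1}$$
Evaluating $T$ is equivalent to evaluating $A$, and $\|x-Tx\|=\|Ax\|$. Condition (1.1) makes sense in any Banach space. It has two basic examples:

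- Let $g\colon E\to\mathbb R$ be continuous and convex with $\{g\le0\}\neq\emptyset$, and let $h(x)\in\partial g(x)$ for all $x$. The associated subgradient projection corresponds to the operator
$$A_{g,h}x=\frac{\max\{g(x),0\}}{\|h(x)\|^2}\,h(x),\tag{1.2}$$
which is understood to be $0$ when $h(x)=0$.
- An operator $A\colon E\to E^*$ with a zero satisfies (1.1) if it is $1$-inverse strongly monotone, that is,
$$\langle x-y,Ax-Ay\rangle\ge\|Ax-Ay\|^2\qquad(x,y\in E).\tag{1.3}$$
Such an operator is monotone and $1$-Lipschitz. In a Hilbert space, (1.3) says that $I-A$ is firmly nonexpansive.

Aoyama and Kohsaka [1] proved two kinds of convergence theorems for cutter mappings of type (P). Their explicit schemes require $E$ to be $2$-uniformly convex, as does the method of Iiduka and Takahashi [9] for inverse strongly monotone operators. Their projection schemes work in many more spaces. Neither kind comes with a rate. It is thus natural to ask whether the modulus of convexity is only a tool in the proofs or a limit on what any method can achieve.

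In Hilbert spaces, the optimal residual for Lipschitz monotone equations has order $1/n$; see Yoon and Ryu [23] and Lee and Kim [14], and see [11] for higher-order methods. Nemirovski's mirror-prox method [16] gives a gap of order $1/n$ for variational inequalities when a strongly convex distance generating function is available. In $L_p$ with $p>2$, we know of no earlier lower bound for monotone equations that exceeds the Hilbertian order $1/n$. Lower bounds for smooth convex minimization in $\ell_p$ are due to Guzmán and Nemirovski [6]; see also [18] on small gradients. Gradients, however, cannot exhibit the behavior found here, since the conditional gradient method gives them a polynomial rate in every Banach space.

For nonsmooth convex functions on $\ell_p$ with $p\ge2$, the rate $n^{-1/p}$ goes back to Nemirovsky and Yudin [17]. Srebro, Sridharan, and Tewari [20] showed that martingale type governs online convex optimization, where the function may change at every step. For one fixed function, the general lower bounds in [21] involve Rademacher averages instead, and these do not determine martingale type.

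We prove that, in every infinite-dimensional Banach space, the optimal residual of deterministic methods with $n$ evaluations is
$$n^{-2/s_E+o(1)}\ \text{ for Lipschitz monotone operators and for (1.3)},$$
$$n^{-1/s_E+o(1)}\ \text{ for (1.1) and for (1.2)},$$
provided that a solution lies in the unit ball. Here $s_E$ is the infimum of the power types of uniform convexity over all equivalent norms. For monotone equations in $L_p$, we obtain the exact order $1/n$ when $1<p\le2$, and the order $n^{-2/p}$ up to a factor $(\log n)^{1-2/p}$ when $2<p<\infty$. In $c_0$, $C[0,1]$, and $L_1[0,1]$, no deterministic method guarantees a residual of smaller order than $(\log n)^{-2}$.

Section 2 fixes the model and collects known results. Section 3 gives the upper bounds. Section 4 introduces the triangular duality mapping and uses it to turn a list of affine cuts into an inverse strongly monotone operator that discloses one cut at a time. Sections 5 and 6 give the lower bounds. Section 7 contains the main theorem and its consequences.

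## 2. Preliminaries

In what follows, $E$ is a nonzero real Banach space, $E^*$ its dual, and $B_E$ its closed unit ball. No smoothness or reflexivity is assumed. We write $\|\cdot\|_q$ for the $\ell_q$ norm on $\mathbb R^n$ and $s'=s/(s-1)$.

We consider four classes of operators $A\colon E\to E^*$. In each of them, $A$ is required to have a zero in $B_E$.

- $\mathcal M(E)$ consists of the monotone $1$-Lipschitz operators.
- $\mathcal I(E)$ consists of the operators satisfying (1.3).
- $\mathcal C(E)$ consists of the operators satisfying (1.1).
- $\mathcal S(E)$ consists of the operators (1.2) for which $g$ is Lipschitz and convex and $g(z)\le0$ for some $z\in B_E$.

Clearly $\mathcal I(E)\subset\mathcal M(E)\cap\mathcal C(E)$. The subgradient inequality gives $\mathcal S(E)\subset\mathcal C(E)$; compare [1, Lemma 5.1].

A *method* is a sequence of arbitrary mappings $\Phi_k\colon(E^*)^{k-1}\to E$, where $\Phi_1$ is a point of $E$. Applied to $A$, it generates $x_k=\Phi_k(Ax_1,\dots,Ax_{k-1})$. For each of the above classes $\mathcal A$, we put
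$$\varepsilon_n(\mathcal A)=\inf_{\{\Phi_k\}}\ \sup_{A\in\mathcal A}\ \min_{1\le k\le n}\|Ax_k\|.$$
Methods are deterministic, but there is no restriction on their memory, their auxiliary computations, or the size of $x_k$. Taking $x_1=0$ shows that $\varepsilon_n(\mathcal A)\le1$.

For $2\le s<\infty$, the space $E$ is called $s$-uniformly convex if its modulus of convexity satisfies $\delta_E(t)\ge ct^s$ for some $c>0$. We define
$$s_E=\inf\{s\ge2: E\text{ has an equivalent }s\text{-uniformly convex norm}\},$$
with $\inf\emptyset=\infty$ and $1/\infty=0$. Every finite $s>s_E$ belongs to this set. By Pisier's renorming theorem [19], $s_E<\infty$ if and only if $E$ is superreflexive.

**Lemma 2.1** ([22]). *Let $E$ be $s$-uniformly convex and $\psi=\|\cdot\|^s/s$. Then there exists $\mu\in(0,1]$ such that*
$$\psi(y)\ge\psi(x)+\langle y-x,f\rangle+\frac\mu s\|y-x\|^s\tag{2.1}$$
*for all $x,y\in E$ and $f\in\partial\psi(x)$.*

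In this situation $E$ is reflexive and strictly convex. Hence each $f\in E^*$ belongs to $\partial\psi(Gf)$ for exactly one point $Gf\in E$. Put $\psi^*(f)=\|f\|^{s'}/s'$ and
$$\phi(w,f)=\psi(w)-\langle w,f\rangle+\psi^*(f).$$
Since $\phi(Gf,f)=0$, inequality (2.1) with $x=Gf$ yields
$$\phi(w,f)\ge\frac\mu s\|w-Gf\|^s.\tag{2.2}$$
Taking Fenchel conjugates in the same inequality, we get
$$\phi(Gf,\tilde f)=\psi^*(\tilde f)-\psi^*(f)-\langle Gf,\tilde f-f\rangle\le\frac{\mu}{s'}\Big(\frac{\|\tilde f-f\|}{\mu}\Big)^{s'}\tag{2.3}$$
for all $f,\tilde f\in E^*$.

We call $d_1,\dots,d_N$ *admissible* if it is a $B_{E^*}$-valued martingale difference sequence on a finite probability space. Its partial sums are denoted by $S_k$, with $S_0=0$. The next result is due to Pisier; see also [20].

**Theorem 2.2** ([19, Section 3]). *Let $1<r\le2$. Suppose that there exists $C$ such that $(\mathbb E\|S_N\|^2)^{1/2}\le CN^{1/r}$ for all $N$ and all admissible sequences. Then, for each $r_1\in(1,r)$, the space $E^*$ has an equivalent norm whose modulus of smoothness is of power type $r_1$. Consequently, by duality, $s_E\le r'$.*

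The space $\ell_q$ is finitely representable in $E^*$ if $E^*$ contains $(1+\epsilon)$-isomorphic copies of $\ell_q^N$ for all $N$ and all $\epsilon>0$. We use the following classical facts.

- (Dvoretzky [5]) The space $\ell_2$ is finitely representable in every infinite-dimensional Banach space.
- (Helly) Let $u_1,\dots,u_n\in E^*$ and $c_1,\dots,c_n\in\mathbb R$ satisfy $|\sum a_kc_k|\le\frac12\|\sum a_ku_k\|$ for all $a\in\mathbb R^n$. Then some $z\in B_E$ satisfies $\langle z,u_k\rangle=c_k$ for all $k$.
- (Azuma [2]) If $Y_1,\dots,Y_N$ are real martingale differences with $|Y_i|\le c$, then $\mathbb P(\sum Y_i>t)\le\exp(-t^2/(2Nc^2))$ for all $t>0$.
- (Hartman and Stampacchia [8]) If $K\subset\mathbb R^n$ is nonempty, compact, and convex and $F\colon K\to\mathbb R^n$ is continuous, then some $a\in K$ satisfies $\langle \tilde a-a,F(a)\rangle\ge0$ for all $\tilde a\in K$.

## 3. Rates of convergence in uniformly convex spaces

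This section proves the upper bounds. The scheme below combines Halpern's anchoring [7] with Korpelevich's extragradient step [13]. The scheme and its Lyapunov function are Banach space counterparts of those in [14, 23].

**Theorem 3.1.** *Let $E$ be $s$-uniformly convex, $\mu$ and $G$ as in Section 2, and $L,R>0$. Let $A\colon E\to E^*$ be a monotone $L$-Lipschitz operator with a zero $z$ such that $\|z\|\le R$. Put*
$$t_k=\frac{\mu R^{s-2}}{4sL}\,k^{2/s},\qquad\alpha_k=1-\Big(\frac k{k+1}\Big)^{1+2/s},$$
*and define $\{x_k\}$ by $x_0=0$ and*
$$\begin{cases}y_k=(1-\alpha_k)x_k+\alpha_kG(-t_kAx_k);\\ x_{k+1}=(1-\alpha_k)x_k+\alpha_kG(-t_{k+1}Ay_k)\end{cases}$$
*for $k\ge0$. Then $\|Ax_n\|\le4s\,3^{s-1}\mu^{-1}LR\,n^{-2/s}$ for all $n\ge1$.*

*Proof.* Set
$$f_k=-t_kAx_k,\qquad w_k=G(-t_{k+1}Ay_k),\qquad V_k=\langle x_k,f_k\rangle-\psi^*(f_k).$$
Set also $\delta_k=\|w_k-Gf_k\|$ and $\rho_k=R(k+1)^{-1/s}$. Since $\|x_{k+1}-y_k\|=\alpha_k\delta_k$ and $\alpha_k\le2/(k+1)$, we have
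$$\frac{\|f_{k+1}+t_{k+1}Ay_k\|}{\mu}\le\frac{t_{k+1}L\alpha_k\delta_k}{\mu}\le\frac{\rho_k^{s-2}\delta_k}{2s}\le\frac{\max\{\rho_k,\delta_k\}^{s-1}}{2s}.$$
Thus (2.3) and (2.2) give
$$\phi(w_k,f_{k+1})\le\frac{\mu}{2s}(\delta_k^s+\rho_k^s)\le\frac12\phi(w_k,f_k)+\frac{R^s}{2s(k+1)}.\tag{3.1}$$

We next use monotonicity. Observe that
$$x_{k+1}-x_k=\alpha_k(w_k-x_k),\qquad w_k-x_{k+1}=(1-\alpha_k)(w_k-x_k),$$
and $(k+1)(1-\alpha_k)t_{k+1}=kt_k$. Hence
$$(k+1)\langle w_k-x_{k+1},f_{k+1}\rangle=-kt_k\langle w_k-x_k,Ax_{k+1}\rangle\le k\langle w_k-x_k,f_k\rangle.$$
Substitute the identity $\langle w-x_j,f_j\rangle=\psi(w)-\phi(w,f_j)-V_j$ on both sides. Together with (3.1), this gives
$$\begin{aligned}(k+1)V_{k+1}-kV_k&\ge\psi(w_k)+k\phi(w_k,f_k)-(k+1)\phi(w_k,f_{k+1})\\&\ge\psi(w_k)+\frac{k-1}2\phi(w_k,f_k)-\frac{R^s}{2s}\ge-\frac{R^s}{2s}.\end{aligned}$$
For $k=0$, the last step uses $\phi(w_0,f_0)=\psi(w_0)$. Summing over $k$, we obtain $V_n\ge-R^s/(2s)$.

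Since $Az=0$, monotonicity also gives $\langle x_n,f_n\rangle\le\langle z,f_n\rangle\le R\|f_n\|$. Writing $\|f_n\|=(\lambda R)^{s-1}$, we arrive at
$$\frac{\lambda^s}{s'}\le\lambda^{s-1}+\frac1{2s}.$$
As $s'\le2$, this forces $\lambda\le3$. Therefore $\|Ax_n\|\le(3R)^{s-1}/t_n$, as claimed. □

The second estimate in the next theorem is the usual mirror descent bound [17].

**Theorem 3.2.** *If $E$ has an equivalent $s$-uniformly convex norm, then*
$$\varepsilon_n(\mathcal M(E))=O(n^{-2/s})\quad\text{and}\quad\varepsilon_n(\mathcal C(E))=O(n^{-1/s}).$$

*Proof.* Form $\psi$, $G$, and $\phi$ with the equivalent norm. In that norm, all members of $\mathcal M(E)$ satisfy the assumptions of Theorem 3.1 with common constants $L$ and $R$. Each step uses two evaluations, so the first estimate follows.

Let $A\in\mathcal C(E)$ have a zero $z\in B_E$. Put $\eta=n^{-1/s'}$, $f_1=0$, and
$$x_k=Gf_k,\qquad f_{k+1}=f_k-\eta\,Ax_k/\|Ax_k\|,$$
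where the norm is the original one. We stop if $Ax_k=0$. By (2.3) and (1.1),
$$\phi(z,f_{k+1})-\phi(z,f_k)=\phi(x_k,f_{k+1})+\langle x_k-z,f_{k+1}-f_k\rangle\le C\eta^{s'}-\eta\|Ax_k\|,$$
where $C$ depends only on the two norms. Summation yields $n\eta\min_{k\le n}\|Ax_k\|\le\psi(z)+C$. Since $n\eta=n^{1/s}$, the second estimate follows. □

## 4. Fundamental properties of triangular duality mappings

The lower bounds of [17] use a maximum of affine functions, which discloses one new function per evaluation. Smooth functions with this behavior are called zero-chains in [3]. Smoothing the maximum as in [6] costs a factor of order $n$ in the Lipschitz constant. In this section, we show that the cost is only logarithmic if a monotone operator is allowed in place of a gradient.

Fix $n\ge2$ and $q\in(1,2]$, and put
$$m=(q-1)(3\log n)^{1-2/q},\qquad\Delta=\Big\{a\in\mathbb R^n:a_k\ge0,\ \sum_ka_k\le1\Big\}.\tag{4.1}$$
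The $k$th coordinate of the duality mapping of $\ell_q^n$ at $a\in\Delta$ is $\|a\|_q^{2-q}a_k^{q-1}$. We replace the norm of $a$ by a regularized norm of its $k$th tail. Thus the *triangular duality mapping* $H\colon\Delta\to\mathbb R^n$ is defined by
$$H_k(a)=U_k(a)^{2/q-1}a_k^{q-1},\qquad U_k(a)=n^{-q}+\sum_{i\ge k}a_i^q.$$

**Lemma 4.1.** *The following hold for all $a,\tilde a\in\Delta$:*

(i) $0\le H_k(a)\le1/n+\sum_{i\ge k}a_i$ *for all $k$;*

(ii) $\langle a-\tilde a,H(a)-H(\tilde a)\rangle\ge m\|a-\tilde a\|_q^2$.

*Proof.* Since $a_k^q\le U_k$, we have $H_k\le U_k^{1/q}$. This implies (i).

We next prove (ii). By continuity and integration along segments, it suffices to show that $\langle v,H'(a)v\rangle\ge m\|v\|_q^2$ for all $v\in\mathbb R^n$ and all $a\in\Delta$ with positive coordinates. Put
$$\beta=\frac2q-1\in[0,1),\qquad\omega_k=\frac{a_k^q}{U_k},\qquad W_k=\sum_{i\ge k}a_i^{q-1}v_i,$$
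with $W_{n+1}=0$ and $U_{n+1}=n^{-q}$. The derivative of $U_k$ in the direction $v$ is $qW_k$. Hence
$$\langle v,H'(a)v\rangle=(q-1)\sum_{k=1}^n\omega_k^{-\beta}v_k^2+q\beta\sum_{k=1}^nU_k^{\beta-1}W_k(W_k-W_{k+1}).\tag{4.2}$$
The numbers $U_k^{\beta-1}$ increase with $k$, and $2W_k(W_k-W_{k+1})\ge W_k^2-W_{k+1}^2$. Summation by parts therefore gives
$$2\sum_{k=1}^nU_k^{\beta-1}W_k(W_k-W_{k+1})\ge U_1^{\beta-1}W_1^2+\sum_{k=2}^n\big(U_k^{\beta-1}-U_{k-1}^{\beta-1}\big)W_k^2\ge0.$$
For the first sum in (4.2), Hölder's inequality yields
$$\|v\|_q^2\le\Big(\sum_k\omega_k\Big)^{\beta}\sum_k\omega_k^{-\beta}v_k^2.$$
Finally,
$$\sum_k\omega_k=\sum_k\Big(1-\frac{U_{k+1}}{U_k}\Big)\le\log\frac{U_1}{U_{n+1}}\le\log(1+n^q)\le3\log n.$$
These estimates prove (ii). □

We now add a skew-symmetric linear mapping and a constant vector to $H$:
$$F_k(a)=H_k(a)+\sum_{i<k}a_i-\sum_{i>k}a_i+\frac kn.$$
Then $F$ also satisfies the inequality in Lemma 4.1(ii). By Lemma 4.1(i),
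$$-1\le F_k(a)<3\qquad(a\in\Delta).\tag{4.3}$$
For $1\le j\le n$, let $\Delta_j=\{a\in\Delta:a_k=0\text{ for }k>j\}$. For each $\xi\in\mathbb R^n$, there exists exactly one $a\in\Delta_j$ such that
$$\langle\tilde a-a,F(a)-\xi\rangle\ge0\qquad(\tilde a\in\Delta_j).\tag{4.4}$$
Existence follows from the Hartman–Stampacchia theorem, and uniqueness from strong monotonicity. Only $\xi_1,\dots,\xi_j$ occur in (4.4), so we denote this point by $\Pi_j(\xi_1,\dots,\xi_j)$. We write $\Pi=\Pi_n$.

**Lemma 4.2.** *Let $\xi,\tilde\xi\in\mathbb R^n$, $a=\Pi(\xi)$, $\tilde a=\Pi(\tilde\xi)$, and $1\le j\le n$. Then:*

(i) $\langle a-\tilde a,\xi-\tilde\xi\rangle\ge m\|a-\tilde a\|_q^2$;

(ii) *if $\xi_k\le0$ for all $k$, then $a=0$;*

(iii) *if $\xi_j\ge3$, then $\sum_ka_k=1$, and $\xi_k\ge\xi_j-4$ whenever $a_k>0$;*

(iv) *if $\xi_k\le\xi_j$ for all $k>j$, then $a=\Pi_j(\xi_1,\dots,\xi_j)$.*

*Proof.* Adding the inequalities (4.4) for $a$ and $\tilde a$, we get
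$$\langle a-\tilde a,\xi-\tilde\xi\rangle\ge\langle a-\tilde a,F(a)-F(\tilde a)\rangle.$$
This gives (i). Part (ii) holds because $F_k(0)>0$ for all $k$.

Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. If $a_k>0$, then testing (4.4) with $a+a_k(e_j-e_k)$ yields
$$F_k(a)-F_j(a)\le\xi_k-\xi_j.\tag{4.5}$$
If $\sum_ka_k<1$, then testing with $a+te_j$ for small $t>0$ yields $\xi_j\le F_j(a)$. These two observations and (4.3) prove (iii).

To prove (iv), suppose that $a\notin\Delta_j$. Let $k>j$ be the largest index with $a_k>0$. By Lemma 4.1(i),
$$F_k(a)-F_j(a)=H_k(a)-H_j(a)+\sum_{j\le i<k}a_i+\sum_{j<i\le k}a_i+\frac{k-j}n\ge H_k(a)>0.$$
This contradicts (4.5). Hence $a\in\Delta_j$, and $a$ solves (4.4) on $\Delta_j$. □

We now transfer this construction to $E$. Fix $\gamma,\Lambda>0$. Given continuous affine functions $l_1,\dots,l_j$ on $E$ with linear parts $u_1,\dots,u_j\in E^*$, define
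$$A_jx=\frac{m\gamma}{8\Lambda^2}\sum_{k=1}^ja_ku_k,\qquad\text{where }a=\Pi_j\Big(\frac{8l_1(x)}\gamma,\dots,\frac{8l_j(x)}\gamma\Big).\tag{4.6}$$
Define also $A_j'=A_{g_j,h_j}$, where $g_j=\max_{k\le j}l_k$ and $h_j(x)=u_k$ for the least $k$ attaining this maximum at $x$. Both $A_j$ and $A_j'$ can be formed before $l_{j+1},\dots,l_n$ are chosen.

**Lemma 4.3.** *Let $l_1,\dots,l_n$ be continuous affine functions whose linear parts satisfy $\|u_k\|\le1$ and $\|\sum a_ku_k\|\le\Lambda\|a\|_q$ for all $a\in\mathbb R^n$. Suppose that some $z\in B_E$ satisfies $l_k(z)\le0$ for all $k$. Then $A_n\in\mathcal I(E)$ and $A_n'\in\mathcal S(E)$. Suppose further that $x\in E$ and $j$ satisfy*
$$l_j(x)\ge\gamma\quad\text{and}\quad l_j(x)\ge l_k(x)\ \text{ for all }k>j.\tag{4.7}$$
*Then:*

(i) $A_nx=A_jx=\dfrac{m\gamma}{8\Lambda^2}u$, *where $u$ is a convex combination of $u_1,\dots,u_j$ such that $\langle x-z,u\rangle\ge l_j(x)/2$;*

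(ii) $A_n'x=A_j'x$ *and* $\|A_n'x\|\ge\gamma$.

*Proof.* Put $\xi(y)=(8l_k(y)/\gamma)_{k=1}^n$. Let $y,\tilde y\in E$, $a=\Pi(\xi(y))$, and $\tilde a=\Pi(\xi(\tilde y))$. Lemma 4.2(i) gives
$$\begin{aligned}\langle y-\tilde y,A_ny-A_n\tilde y\rangle&=\frac{m\gamma^2}{64\Lambda^2}\langle a-\tilde a,\xi(y)-\xi(\tilde y)\rangle\\&\ge\Big(\frac{m\gamma}{8\Lambda}\|a-\tilde a\|_q\Big)^2\ge\|A_ny-A_n\tilde y\|^2.\end{aligned}$$
By Lemma 4.2(ii), $A_nz=0$. Thus $A_n\in\mathcal I(E)$. Since $g_n$ is Lipschitz and convex and $g_n(z)\le0$, we also have $A_n'\in\mathcal S(E)$.

Assume (4.7), and now let $a=\Pi(\xi(x))$. Lemma 4.2(iv) gives $A_nx=A_jx$. Since $\xi_j(x)\ge8$, Lemma 4.2(iii) shows that $\sum a_k=1$. It also shows that, whenever $a_k>0$,
$$\langle x-z,u_k\rangle\ge l_k(x)\ge l_j(x)-\frac\gamma2\ge\frac{l_j(x)}2.$$
This proves (i). Finally, $g_n(x)=g_j(x)\ge\gamma$ and $h_n(x)=h_j(x)$. This functional is nonzero because $g_n(z)<g_n(x)$. Hence $\|A_n'x\|=g_n(x)/\|h_n(x)\|\ge\gamma$, and (ii) follows. □

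## 5. Lower bounds by finite representability

In this section, the cuts are chosen from a copy of $\ell_q^N$ in $E^*$. The second estimate below is essentially that of [17].

**Theorem 5.1.** *Let $2\le p<\infty$ and $q=p'$, and suppose that $\ell_q$ is finitely representable in $E^*$. Then, for all $n\ge2$,*
$$\varepsilon_n(\mathcal I(E))\ge\frac{n^{-2/p}}{128(p-1)(3\log n)^{1-2/p}}\quad\text{and}\quad\varepsilon_n(\mathcal S(E))\ge\frac{n^{-1/p}}4.$$

*Proof.* Choose $n(n+1)$ functionals $e_i^*\in E^*$ such that
$$\tfrac12\|t\|_q\le\Big\|\sum_it_ie_i^*\Big\|\le\|t\|_q$$
for all coefficient vectors $t$. Divide them into $n$ groups of size $n+1$. Put $\gamma=n^{-1/p}/4$ and $\Lambda=1$, and fix a method.

We answer its queries inductively. Suppose that it has produced $x_1,\dots,x_j$, where $j\le n$. Choose a combination $u_j$ of the $j$th group which vanishes at $x_1,\dots,x_j$ and whose coefficient vector has $\ell_q$ norm one. Put $l_j=\langle\cdot,u_j\rangle+\gamma$ and return $A_jx_j$.

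The groups are disjoint, so $\frac12\|a\|_q\le\|\sum a_ku_k\|\le\|a\|_q$ for all $a\in\mathbb R^n$. Hence
$$\gamma\Big|\sum_ka_k\Big|\le\tfrac14\|a\|_q\le\tfrac12\Big\|\sum_ka_ku_k\Big\|.$$
Helly's theorem provides $z\in B_E$ with $\langle z,u_k\rangle=-\gamma$, that is, $l_k(z)=0$, for all $k$. Moreover, $l_k(x_j)=\gamma$ whenever $k\ge j$.

By Lemma 4.3, $A_n\in\mathcal I(E)$ and $A_nx_j=A_jx_j$ for all $j$. Thus the method, applied to the single operator $A_n$, generates exactly $x_1,\dots,x_n$. Every convex combination $u$ of the $u_k$ satisfies $\|u\|\ge|\langle z,u\rangle|=\gamma$. Therefore $\|A_nx_j\|\ge m\gamma^2/8$ for all $j$, which is the first estimate. Returning $A_j'x_j$ instead and using Lemma 4.3(ii), we obtain the second. □

*Remark* 5.2. The proof applies to $E=\ell_p^d$ as soon as $d\ge n(n+1)$. It also bounds the gap function of the variational inequality on $B_E$. Indeed, suppose that $x_j\in B_E$ and put $y=(3x_j+z)/4$. Then $8l_j(y)/\gamma=6$. By Lemma 4.2(iii), the coefficients in (4.6) for $A_ny$ have sum one, and $l_k(y)\ge\gamma/4$ on their support. Since $\langle x_j-y,u_k\rangle=l_k(y)/3$, it follows that
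$$\sup_{w\in B_E}\langle x_j-w,A_nw\rangle\ge\frac{m\gamma^2}{96}.$$

## 6. Lower bounds in general Banach spaces

Finite representability does not determine $s_E$. For example, if $E$ is the dual of James's nonreflexive space of type $2$ [10], then $s_E=\infty$, while Theorem 5.1 applies only with $p=2$.

In this section, we take the cuts from long blocks of a martingale. Blocking at a critical exponent is familiar from Maurey and Pisier [15]. Hiding future cuts by concentration of measure is a standard device in oracle lower bounds; see, for example, [4].

We assume in this section that $s_E>2$, and we put
$$\tau=1-\frac1{s_E}\in\Big(\frac12,1\Big],\qquad\theta_N=\sup\mathbb E\|S_N\|,$$
where the supremum is over all admissible sequences of length $N$. Note that $1=\theta_1\le\theta_2\le\cdots$.

**Lemma 6.1.** *The following hold:*

(i) *there exists $c>0$ such that $\theta_N\ge cN^\tau/\log N$ for all $N\ge2$;*

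(ii) *for each $\epsilon>0$, there exists $C$ such that every admissible sequence of any length $M$ satisfies*
$$\mathbb P\big(\|S_M\|>C(M^{\tau+\epsilon}+t\sqrt M)\big)\le e^{-t^2}\qquad(t>0).$$

*Proof.* We begin with (i). For an admissible sequence of length $K$, Doob's inequality gives $\mathbb P(\max_k\|S_k\|\ge2\theta_K)\le1/2$. Restart the martingale whenever it has moved by at least $2\theta_K$ since the last restart. Each such move has norm less than $2\theta_K+1\le3\theta_K$. Applying Doob's inequality conditionally after each restart, we obtain
$$\mathbb P(\|S_K\|\ge3j\theta_K)\le2^{-j}\qquad(j=1,2,\dots).\tag{6.1}$$
In particular, $(\mathbb E\|S_K\|^2)^{1/2}$ is at most an absolute constant times $\theta_K$.

Now divide an admissible sequence of length $NK$ into $N$ consecutive blocks with sums $D_1,\dots,D_N$. Let $j=\lceil\log_2N\rceil$. Write $D_i=D_i'+D_i''$, where $D_i'=D_i$ if $\|D_i\|<3j\theta_K$ and $D_i'=0$ otherwise. By (6.1),
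$$\mathbb E\|D_i''\|\le\sum_{k\ge j}3(k+1)\theta_K2^{-k}=6(j+2)2^{-j}\theta_K.$$
Subtract from $D_i'$ and $D_i''$ their conditional expectations at the start of the block; these add up to zero. The centered $D_i'$ are martingale differences bounded by $6j\theta_K$. Hence
$$\theta_{NK}\le6j\theta_K\theta_N+12N(j+2)2^{-j}\theta_K\le C_1(\log N)\theta_N\theta_K$$
for all $N\ge2$ and $K\ge1$, with an absolute constant $C_1\ge2$.

Fix $N\ge2$ and define $\sigma>0$ by $N^\sigma=C_1(\log N)\theta_N$. Iteration gives $\theta_{N^i}\le N^{i\sigma}$, and so $\theta_M=O(M^\sigma)$. If $\sigma<\tau$, then Theorem 2.2 applies with $1/r=\max\{\sigma,1/2\}<\tau$. It yields $\tau\le1/r$, a contradiction. Thus $\sigma\ge\tau$, which proves (i).

We turn to (ii), which is trivial if $\tau+\epsilon\ge1$. Otherwise let $1/r=\tau+\epsilon$. Then $r'>s_E$, so $E$ has an equivalent $r'$-uniformly convex norm. Scale it so that its dual norm satisfies $|\cdot|\le\|\cdot\|$. Write $\mathbb E_{k-1}$ for conditional expectation at time $k-1$. By (2.3), there exists $C_2$ such that
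$$\mathbb E_{k-1}|S_k|^r\le|S_{k-1}|^r+C_2.$$
Put $Z_k=(M+|S_k|^r)^{1/r}$. Then $|Z_k-Z_{k-1}|\le1$. The concavity of $t\mapsto t^{1/r}$ gives
$$\mathbb E_{k-1}Z_k\le(Z_{k-1}^r+C_2)^{1/r}\le Z_{k-1}+C_2M^{1/r-1}.$$
Consequently,
$$|S_M|\le Z_M\le(1+C_2)M^{1/r}+\sum_{k=1}^M(Z_k-\mathbb E_{k-1}Z_k).$$
The terms of the last sum are martingale differences bounded by $2$. By Azuma's inequality, the sum exceeds $3t\sqrt M$ with probability at most $e^{-t^2}$. Returning to the original norm proves (ii). □

The next lemma supplies cuts which have a common margin and almost vanish at all earlier queries.

**Lemma 6.2.** *Let $\beta>1/s_E$. For every sufficiently large $n$, there exists $\gamma\in[n^{-\beta},1/3]$ with the following property. For arbitrary mappings $X_j\colon(E^*)^{j-1}\to E$, $1\le j\le n$, there exist $v_1,\dots,v_n\in B_{E^*}$ and $z\in B_E$ such that the points $x_j=X_j(v_1,\dots,v_{j-1})$ satisfy*
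$$\langle z,v_k\rangle\le-3\gamma\quad\text{and}\quad|\langle x_j,v_k\rangle|\le\frac{\gamma}{8n}\|x_j\|\qquad(1\le j\le k\le n).\tag{6.2}$$

*Proof.* Choose $\delta>0$ with $4\delta<\beta-1/s_E$ and an integer $\nu$ with $\nu(2\tau-1)\ge6$. Put
$$\rho=n^\delta,\qquad b=\lceil n\rho^4\rceil,\qquad K=b^\nu,\qquad N=bK,\qquad\gamma=\frac{b^{\tau-1}}{3\rho^2}.$$
Then $N$ grows polynomially in $n$. For large $n$, we have
$$n^{-\beta}\le\gamma\le\frac13,\qquad\frac\gamma{8n}\ge\frac{b^{-3/2}}{24}\ge b^{-2},\qquad K^{2\tau-1}\ge b^6.\tag{6.3}$$
All the thresholds on $n$ below are independent of the mappings $X_j$.

By Lemma 6.1(i), for large $n$ there exists an admissible sequence of length $N$ with $\mathbb E\|S_N\|\ge3N^\tau/\rho+1$. Since $\|S_N\|\le N$, the event
$$\|S_N\|\ge3N^\tau/\rho\tag{6.4}$$
has probability at least $1/N$. Divide this sequence into $b$ consecutive blocks of length $K$, with sums $D_1,\dots,D_b$.

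Fix $\epsilon>0$ so small that $N^\epsilon=o(\rho)$. For a nonempty set $I\subset\{1,\dots,b\}$, the differences in the blocks indexed by $I$ form an admissible sequence of length $M=|I|K$. By (6.3), $b\sqrt M\le M^\tau$. Hence Lemma 6.1(ii) with $t=b$ shows that, for large $n$, the inequality
$$\Big\|\sum_{i\in I}D_i\Big\|\le\rho(|I|K)^\tau\tag{6.5}$$
fails with probability at most $e^{-b^2}$. Therefore (6.4) and all the inequalities (6.5) hold on an event of probability at least $1/N-2^be^{-b^2}\ge1/(2N)$.

At each point of this event, choose $z\in B_E$ with $\langle z,S_N\rangle\le-2N^\tau/\rho$, and let
$$I=\{i:\langle z,D_i\rangle\le-N^\tau/(\rho b)\}.$$
Then $\langle z,\sum_{i\in I}D_i\rangle\le-N^\tau/\rho$. Comparing this with (6.5), we get
$$|I|\ge b\rho^{-2/\tau}\ge b\rho^{-4}\ge n.$$
There are at most $2^b$ possibilities for $I$. Thus there exist fixed indices $i_1<\dots<i_n$ and a subevent $\Omega_0$ with $\mathbb P(\Omega_0)\ge2^{-b}/(2N)$ on which all these indices belong to $I$.

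Define $v_k=D_{i_k}/(\rho K^\tau)$ on the whole probability space. On $\Omega_0$, we have $\|v_k\|\le1$ by (6.5), and
$$\langle z,v_k\rangle\le-\frac{N^\tau}{\rho^2bK^\tau}=-3\gamma.$$

It remains to obtain the second inequality in (6.2). For $j\le k$, the random point $x_j=X_j(v_1,\dots,v_{j-1})$ is determined before the block $i_k$ begins. Apply Azuma's inequality conditionally at the start of that block. By (6.3), for large $n$,
$$\mathbb P\Big(|\langle x_j,v_k\rangle|>\frac\gamma{8n}\|x_j\|\Big)\le2\exp\Big(-\frac{b^{-4}\rho^2K^{2\tau-1}}2\Big)\le2e^{-b^2}.$$
Since $2n^2e^{-b^2}<\mathbb P(\Omega_0)$ for large $n$, some point of $\Omega_0$ avoids all these events. At that point, (6.2) holds. □

Lemmas 4.3 and 6.2 lead to the general lower bound.

**Theorem 6.3.** *Suppose that $s_E>2$, and let $\beta>1/s_E$. Then, for all sufficiently large $n$,*
$$\varepsilon_n(\mathcal I(E))\ge\frac{n^{-2\beta}}{192e^2(\log n)^2}\quad\text{and}\quad\varepsilon_n(\mathcal S(E))\ge n^{-\beta}.$$

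*Proof.* Let $n\ge3$ be large and take $\gamma$ from Lemma 6.2. We use Section 4 with $q=1+1/\log n$ and $\Lambda=e$. Then $m\ge1/(3(\log n)^2)$. Moreover, any $u_1,\dots,u_n\in B_{E^*}$ satisfy
$$\Big\|\sum_ka_ku_k\Big\|\le n^{1-1/q}\|a\|_q\le\Lambda\|a\|_q.$$
For each $x\in E$, fix $\varphi_x\in B_{E^*}$ with $\langle x,\varphi_x\rangle=\|x\|$.

Fix a method. Given arbitrary $v_1,\dots,v_n\in E^*$, answer its queries as follows. When $x_j$ is produced, consider the affine functions
$$l_j^{(1)}=\langle\cdot,v_j\rangle+\Big(3-\frac jn\Big)\gamma,\qquad l_j^{(2)}=\langle\cdot,\varphi_{x_j}\rangle-2.$$
Let $l_j$ be the one with the larger value at $x_j$, taking the first in case of equality. Return $A_jx_j$. In this procedure, $x_j$ is a function of $v_1,\dots,v_{j-1}$. We may therefore choose $v_1,\dots,v_n$ and $z$ as in Lemma 6.2. Then every $l_k$ has its linear part in $B_{E^*}$, and $l_k(z)\le0$.

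We verify (4.7) at $x_j$. For every $k$, we have
$$l_k^{(2)}(x_j)\le\|x_j\|-2=l_j^{(2)}(x_j).$$
If $\|x_j\|\le4$, then (6.2) gives $|\langle x_j,v_k\rangle|\le\gamma/(2n)$ for $k\ge j$. Hence $l_j^{(1)}(x_j)\ge\gamma$ and $l_k^{(1)}(x_j)\le l_j^{(1)}(x_j)$ for $k>j$. If $\|x_j\|>4$, then $l_j^{(2)}(x_j)>2>\gamma$, and for $k>j$,
$$l_k^{(1)}(x_j)\le\frac{\|x_j\|}8+1\le\|x_j\|-2=l_j^{(2)}(x_j).$$
Thus (4.7) holds in both cases. We have also shown that
$$l_j(x_j)\ge\max\{\gamma,\|x_j\|-2\}\ge\frac\gamma4(\|x_j\|+1).$$

By Lemma 4.3, the method applied to $A_n\in\mathcal I(E)$ generates $x_1,\dots,x_n$. The functional $u$ in Lemma 4.3(i) satisfies
$$(\|x_j\|+1)\|u\|\ge\langle x_j-z,u\rangle\ge\frac\gamma8(\|x_j\|+1).$$
Therefore $\|A_nx_j\|\ge m\gamma^2/(64e^2)$ for all $j\le n$. This proves the first estimate. For the second, repeat the argument with the answers $A_j'x_j$ and use Lemma 4.3(ii). □

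## 7. Optimal rates in Banach spaces

We can now state the main theorem.

**Theorem 7.1.** *Let $E$ be an infinite-dimensional real Banach space. Then*
$$\lim_{n\to\infty}\frac{\log\varepsilon_n(\mathcal M(E))}{\log n}=\lim_{n\to\infty}\frac{\log\varepsilon_n(\mathcal I(E))}{\log n}=-\frac2{s_E}$$
*and*
$$\lim_{n\to\infty}\frac{\log\varepsilon_n(\mathcal C(E))}{\log n}=\lim_{n\to\infty}\frac{\log\varepsilon_n(\mathcal S(E))}{\log n}=-\frac1{s_E}.$$

*Proof.* Recall that $\mathcal I(E)\subset\mathcal M(E)$ and $\mathcal S(E)\subset\mathcal C(E)$. If $s_E<\infty$, the upper bounds follow from Theorem 3.2 by letting $s\downarrow s_E$. If $s_E=\infty$, they follow from $\varepsilon_n\le1$.

If $s_E>2$, the lower bounds follow from Theorem 6.3 by letting $\beta\downarrow1/s_E$. If $s_E=2$, they follow from Dvoretzky's theorem and Theorem 5.1 with $p=2$. □

Combining Theorem 7.1 with Pisier's renorming theorem gives the following characterization.

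**Corollary 7.2.** *Let $E$ be infinite-dimensional, and let $\mathcal A$ be any of $\mathcal M(E)$, $\mathcal I(E)$, $\mathcal C(E)$, and $\mathcal S(E)$. Then $\varepsilon_n(\mathcal A)=O(n^{-\beta})$ for some $\beta>0$ if and only if $E$ is superreflexive.*

The next corollary shows that $2$-uniform convexity is sufficient for the Hilbertian rate, and necessary up to renorming and an arbitrarily small loss in the power type.

**Corollary 7.3.** *Let $E$ be infinite-dimensional, and let $\mathcal A$ be $\mathcal M(E)$ or $\mathcal I(E)$. Then:*

(i) *if $E$ has an equivalent $2$-uniformly convex norm, then $\varepsilon_n(\mathcal A)$ has the exact order $1/n$;*

(ii) *if $\varepsilon_n(\mathcal A)=O(1/n)$, then $E$ has an equivalent $s$-uniformly convex norm for every $s>2$.*

*Proof.* Part (i) follows from Theorem 3.2, Theorem 5.1 with $p=2$, and Dvoretzky's theorem. In (ii), Theorem 7.1 gives $s_E=2$. □

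For the classical spaces, the estimates are more precise.

**Corollary 7.4.** *Let $\mathcal A$ be $\mathcal M(E)$ or $\mathcal I(E)$. In each case below, the inequalities hold for all $n\ge2$, with positive constants $c$ and $C$ independent of $n$.*

(i) *If $E$ is an infinite-dimensional $L_p$ space with $1<p\le2$, then $c/n\le\varepsilon_n(\mathcal A)\le C/n$.*

(ii) *If $E$ is an infinite-dimensional $L_p$ space with $2<p<\infty$, then*
$$\frac{c\,n^{-2/p}}{(\log n)^{1-2/p}}\le\varepsilon_n(\mathcal A)\le C\,n^{-2/p}.$$

(iii) *If $\ell_1$ is finitely representable in $E^*$, then $\varepsilon_n(\mathcal A)\ge c/(\log n)^2$. This applies to $c_0$, $\ell_\infty$, $C[0,1]$, and $L_1[0,1]$.*

*Proof.* An infinite-dimensional $L_p$ space with $1<p<\infty$ is $\max\{2,p\}$-uniformly convex, and its dual contains $\ell_{p'}$ isometrically. Thus (i) follows from Corollary 7.3, and (ii) from Theorems 3.2 and 5.1.

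For (iii), recall that $\ell_q$ is finitely representable in $\ell_1$ for every $q\in(1,2]$. Hence Theorem 5.1 applies with $p=2+\log n$. For this choice, $n^{-2/p}\ge e^{-2}$, and the conclusion follows. □

*Remark* 7.5. We have not determined whether the logarithmic factor in Corollary 7.4(ii) can be removed, or whether the conclusion of Corollary 7.3(ii) holds with $s=2$.
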